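# How Early Must the Horizon Be Known in Rising Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rising bandit, an arm pays more the more it is played, so the horizon $T$ decides which arms deserve investment. Earlier work gives the learner $T$ either at the start or never. We ask what $T$ is worth when it is announced at time $\lambda T$, and answer this for deterministic policies on noiseless Linear-Then-Flat (LTF) instances with $K$ arms. The optimal competitive ratio is $(1+o(1))\,3K/(4-\lambda^2)$, and one policy attains it for every $\lambda$. The horizon is therefore worth a factor $4/3$, and an announcement at half time keeps three quarters of the gain. For $\lambda=0$ we find the optimal ratio exactly for every $K$. The horizon-aware algorithm CURE-UCB obtains asymptotically none of this gain, but damping one term of its index makes it optimal. On general concave instances, every $\lambda<1$ still yields a constant-factor gain, but the ratio $3K/4$ is out of reach. It becomes attainable once the optimal value is also known.

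## 1 Introduction

Rising Multi-Armed Bandits (RMABs) describe the allocation of effort among options that improve with use, such as models under training. Song et al. (2026) treat the horizon as side information for this problem. They show that their horizon-aware CURE-UCB never earns less than the horizon-agnostic R-ed-UCB on noiseless LTF instances, and sometimes earns much more.

A budget, however, is often fixed after the work has begun. By then the learner has spent part of its time without knowing what to plan for. We ask how much of the horizon's value survives this delay. Answering requires comparing the best policies for each state of knowledge.

The main difficulty appears when $k$ arms grow at the same rate and all but one will soon flatten. CURE-UCB values each of them as though it were the exception, so it can spend nearly all its time searching. A better policy discounts the promised growth by the cost of the search and stops earlier. We determine the exact discount, which is about $4/(3k)$. The resulting rule, Damped CURE (D-CURE), can take over from R-ed-UCB whenever the horizon is announced.

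We make three contributions:

- We introduce D-CURE (Section 4) and prove that, with a known horizon, it is exactly minimax on LTF instances for every $K$. CURE-UCB has ratio above $K-1$ (Section 5.1).
- We prove that a horizon announced at time $\lambda T$ is worth a factor $(4-\lambda^2)/3$ as $K\to\infty$ (Section 5.1).
- For general concave rewards, we separate horizon-aware from horizon-agnostic policies and show that LTF instances are not the worst case (Section 5.2).

## 2 Related work

Heidari et al. (2016) introduced the model and showed that playing a single arm is optimal in hindsight. R-ed-UCB is due to Metelli et al. (2022). The LTF class and the index that we modify come from Song et al. (2026). For linear drift, Amichay and Mansour (2025) show that an unknown horizon forces linear regret. On LTF instances, worst-case regret is linear even when $T$ is known, and we use the competitive ratio.

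The closest results on this ratio are those of Patil et al. (2023). For deterministic policies they give a horizon-agnostic $O(K)$ guarantee and a lower bound of $K/2$, which holds even with known $T$. Our lower bounds refine their construction, in which one linear arm hides among flattening copies. Blum and Ravichandran (2025) show that randomization lowers the ratio to $\tilde\Theta(\sqrt K)$. Our inductions on the number of untested arms follow the pattern of their analysis. Li (2026) removes the logarithm, shows that randomized policies need neither the horizon nor the reward scale up to constant factors, and establishes the deterministic order $\Theta(K)$ for $T\ge2K$.

To our knowledge, the optimal deterministic constant with a known horizon was not known, and horizons announced during the run have not been studied for RMABs.

## 3 Problem Formulation

There are $K\ge2$ arms, and the $n$-th pull of arm $i$ pays exactly $\mu_i(n)\in[0,1]$. An instance is *concave* if the increments $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$, $n\geq 1$, are nonnegative and nonincreasing. It is *LTF* if $\mu_i(n)=\min\{b_i,a_in\}$ with $a_i>0$ and a positive integer saturation time $b_i/a_i$.

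All policies are deterministic. Let $V(\pi,T)$ be the reward of $\pi$ in $T$ rounds, and let $\mathrm{OPT}(T)=\max_i\sum_{n\le T}\mu_i(n)$.

**Definition 3.1 (Announced horizon).** Fix $\lambda\in[0,1]$. The policy is told $T$ after round $\lfloor\lambda T\rfloor$. Its *ratio* on a class of instances is
$$\limsup_{T\to\infty}\ \sup_{\mu:\,\mathrm{OPT}(T)>0}\ \frac{\mathrm{OPT}(T)}{V(\pi,T)}.$$
We write $C_K^{\rm ltf}(\lambda)$ and $C_K^{\rm con}(\lambda)$ for the infimum over policies on the LTF and concave classes.

The case $\lambda=0$ is horizon-aware, and $\lambda=1$ is horizon-agnostic. Both quantities are nondecreasing in $\lambda$, since an early announcement can be ignored.

**Continuous time.** We describe our policies in continuous time. For the LTF class, put $f_i(x)=\min\{b_i,a_ix\}$. For the concave class, let $f_i$ interpolate $f_i(n)=\mu_i(n+1)$ linearly. An arm played for time $x_i$ has *depth* $x_i$, *level* $f_i(x_i)$ and *slope* $g_i=f_i'(x_i+)$, and it has paid $F_i(x_i)=\int_0^{x_i}f_i$. The policy sees the current levels and slopes.

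A nonnegative concave $f$ satisfies $f(bx)\ge bf(x)$ for $b\in[0,1]$, so its integral satisfies
$$F(bx)\ge b^2F(x).\tag{1}$$

**Lemma 3.2 (Discretization).** Suppose that a continuous-time policy switches arms finitely often and earns at least $\max_iF_i(T)/c(\lambda)$ when $T$ is announced at time $\lambda T$. Then it has a discrete implementation with ratio at most $c(\lambda)$, provided that $\lambda\in\{0,1\}$ or $c$ is continuous at $\lambda$.

Our lower bounds are proved directly in discrete time.

## 4 Algorithm

D-CURE uses the sequence
$$\rho_0=0,\qquad \rho_k=\frac{(2\rho_{k-1}+1)^2}{4\rho_{k-1}+1},\qquad \beta_k=\frac1{2\rho_{k-1}+1}.$$

**Lemma 4.1.** For every $k\ge1$:

- (a) $\rho_k-\rho_{k-1}\in(3/4,1]$, $\rho_1=1$, and $\rho_k=3k/4+O(\log(k+1))$.
- (b) $1-(1-\beta_k)^2=1/\rho_k$.
- (c) If $k\ge2$ and $0\le b\le\beta_k$, then $b^2+(1-b)^2/\rho_{k-1}\ge1/\rho_k$, with equality at $b=\beta_k$.

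At time $t$, let $M$ be the highest level, $a$ the largest slope, and $k$ the number of *growing* arms, meaning those with positive slope. Ties between arms go to the smallest index.

> **Algorithm 1: D-CURE**
>
> *Until $T$ is announced:* play the steepest arm whenever $at\ge M$, and the highest arm otherwise.
>
> *From the announcement until time $T$, repeat:*
> 1. If $k=0$ or $M\ge a(T-t)/(2\rho_k)$, commit to the highest arm until time $T$.
> 2. Otherwise, play the steepest arm until it flattens.

**Remark: Comparison with R-ed-UCB and CURE-UCB.** On LTF instances, the first phase maximizes the R-ed-UCB index $f_i(x_i)+(t-x_i)g_i$. If $T$ is known from the start, D-CURE maximizes
$$B_i(t)=\underbrace{f_i(x_i)}_{\text{current reward}}+\underbrace{\frac1{\rho_k}}_{\text{damping}}\cdot\underbrace{\frac{T-t}{2}\,g_i}_{\text{average future gain}}.$$
Without the damping, this is the noiseless CURE-UCB index in continuous time. The factor $1/\rho_k$ is the share of a late bloomer's gain that a learner can secure when that arm is hidden among $k$ candidates.

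## 5 Analysis

### 5.1 The value of the horizon in the LTF setting

We begin with a horizon known from the start.

**Theorem 5.1 (Exact ratio).** For every $K$, $C_K^{\rm ltf}(0)=\rho_K$, and D-CURE attains this ratio.

The adversary flattens arms at increasing heights, chosen so that stopping and continuing are equally good after every failed trial. The proof is in Appendix B.

Our main result covers every announcement time.

**Theorem 5.2 (Value of a late announcement).** For every $\lambda\in[0,1]$,
$$\lim_{K\to\infty}\frac{C_K^{\rm ltf}(\lambda)}K=\frac3{4-\lambda^2}.$$
D-CURE, which does not use $\lambda$, attains this limit. For fixed $\lambda<1$ and large $K$,
$$\frac{3K}{4-\lambda^2}-18\ \le\ C_K^{\rm ltf}(\lambda)\ \le\ \frac{3K}{4-\lambda^2}+O_\lambda(K^{1/3}).$$

Relative to the best horizon-agnostic policy, the guaranteed reward thus increases by the fraction $(1-\lambda^2)/3$ in the limit. A short delay costs only a second-order amount. A warning that arrives with a tenth of the time left still keeps $19\%$ of the full gain. The proof is in Appendix C.

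Dominating R-ed-UCB on every instance does not secure this gain.

**Proposition 5.3 (Ratio of CURE-UCB).** With $T$ known from the start, noiseless CURE-UCB has ratio at least $(K+1)^2/(K+3)>K-1$ on LTF instances.

| $K$ | 2 | 3 | 5 | 10 | large |
|---|---|---|---|---|---|
| D-CURE (optimal) | 1.80 | 2.58 | 4.12 | 7.92 | $\sim 3K/4$ |
| CURE-UCB (at least) | 1.80 | 2.66 | 4.50 | 9.30 | $\sim K$ |

For any fixed $\lambda<1$ and large $K$, D-CURE informed at time $\lambda T$ therefore has a better ratio than CURE-UCB informed at time $0$. The proposition is proved in Appendix D.

### 5.2 General concave rewards

An LTF arm reveals its growth rate at the first pull. A concave arm can slow down without stopping, so the learner must also decide how much growth to settle for.

**Theorem 5.4 (Concave instances).**

1. For every $\lambda<1$, $\limsup_{K\to\infty}C_K^{\rm con}(\lambda)/K<1$. For $\lambda\le1/3$, this limit superior is at most $0.965$.
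2. For every $K$, $C_K^{\rm con}(0)\ge7K/9$.

Theorem 5.2 gives $C_K^{\rm con}(1)\ge(1-o(1))K$. Part 1 therefore improves on every horizon-agnostic policy by a constant factor. Since $7/9>3/4$, part 2 shows that LTF instances are not the hardest concave instances for large $K$. The proof is in Appendix E.

The difference between the two classes comes entirely from the unknown reward scale.

**Proposition 5.5 (Known optimal value).** If the policy is told both $T$ and $\mathrm{OPT}(T)$ at the start, the optimal ratio on concave instances is exactly $\rho_K$.

The proof is in Appendix F.

## 6 Conclusion

On LTF instances with many arms, a horizon announced at time $\lambda T$ is worth a factor $(4-\lambda^2)/3$. To collect this factor, it suffices to run R-ed-UCB until the announcement and a damped CURE rule afterwards.

Our results concern noiseless rewards and deterministic policies, as does the dominance theorem of Song et al. (2026). The lower bounds do not apply to randomized policies. We have also not determined the constant for concave instances with unknown scale, which at $\lambda=0$ lies between $7/9$ and $0.965$.

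## A Appendix

Appendices B–F prove the results of Section 5 in order. Appendix G proves Lemmas 3.2 and 4.1. Upper bounds are proved in continuous time, with $\mathrm{OPT}=\max_iF_i(T)$, and transfer to discrete time by Lemma 3.2. Throughout, $s=1-\lambda$ and $V$ denotes the total reward.

## B Proof of Theorem 5.1

### B.1 Upper bound

Let $p_k=\prod_{l=1}^k\bigl(1-\frac1{4\rho_l}\bigr)$. Since $\rho_l\ge3l/4$, we have $p_k=\Omega(k^{-1/3})$. For $\rho\ge1$ we have $(1-\frac1{4\rho})(\rho+\frac34)\ge\rho$, so induction from $p_0=1$ gives
$$p_{k-1}\ge1/\rho_k.\tag{2}$$

**Lemma B.1.** On an LTF instance, suppose that D-CURE reaches step 1 with state $(M,a,k)$ and remaining time $R>0$. Let $W$ be its remaining reward, and put
$$G(R)=\max_i\int_0^R\bigl(f_i(x_i+y)-f_i(x_i)\bigr)\,dy\ \le\ \frac{aR^2}{2}.$$
Then (i) $W\ge p_kMR$, and (ii) $W\ge G(R)/\rho_k$ if $k\ge1$.

*Proof.* We use induction on $k$. If the policy commits, then $W\ge MR$, and both claims follow from the test in step 1. Otherwise $M<aR/(2\rho_k)$, and the steepest arm is played for a time $c=bR$ with $b\le1$. It pays at least $ac^2/2$ and reaches level at least $ac$.

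For (i), the induction hypothesis and $ac^2/2-Mc\ge-M^2/(2a)$ give
$$W\ge\frac{ac^2}2+p_{k-1}M(R-c)\ge p_{k-1}\Bigl(MR-\frac{M^2}{2a}\Bigr)\ge p_kMR.$$

For (ii), there are three cases.

*Case 1: $b\ge\beta_k$.* Either $b=1$, or $k\ge2$ and $ac\ge a(R-c)/(2\rho_{k-1})$, in which case the policy commits next. By Lemma 4.1(b),
$$W\ge\frac{ac^2}2+ac(R-c)=\frac{aR^2}2\bigl(1-(1-b)^2\bigr)\ge\frac{G(R)}{\rho_k}.$$

*Case 2: $b<\beta_k$ and the played arm attains $G(R)$.* Then $G(R)=ac^2/2+ac(R-c)$. By (i) and (2),
$$W\ge ac^2/2+p_{k-1}ac(R-c)\ge G(R)/\rho_k.$$

*Case 3: $b<\beta_k$ and another arm attains $G(R)$.* That arm is growing, so $k\ge2$. By (1), its integral over the remaining time is at least $(1-b)^2G(R)$. The induction hypothesis and Lemma 4.1(c) give
$$W\ge\bigl(b^2+(1-b)^2/\rho_{k-1}\bigr)G(R)\ge G(R)/\rho_k.\qquad\square$$

At time $0$ we have $k=K$ and $G(T)=\mathrm{OPT}$. Hence D-CURE has ratio at most $\rho_K$.

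### B.2 Lower bound

**The capping adversary.** Fix a base curve $\nu$ and a list $c_1\le\dots\le c_{K-1}<c_K=\infty$. Every arm initially follows $\nu$. Suppose that $l-1$ arms have been capped and the policy requests pull number $\lceil c_l\rceil+1$ of an uncapped arm. That arm becomes *capped*, and it pays $\nu(\lceil c_l\rceil)$ on this and all later pulls.

At least one arm is never capped. Since the policy is deterministic, it has the same run on the fixed instance obtained at the end.

Let $H_c(x)=\int_0^x\min\{y,c\}\,dy$. For a capped arm, let $c(i)$ be the entry that capped it. For an uncapped arm, let $c(i)$ be the first unused entry; such an arm has at most $\lceil c(i)\rceil$ pulls. Note that
$$\min\{n,\lceil c\rceil\}\le H_c(n)-H_c(n-1)+1.$$
If $\nu(n)=\min\{1,\eta n\}$ with $1/\eta\ge T$ an integer, the instance is LTF, and the final pull counts $N_i$ therefore satisfy
$$V\le\eta\Bigl(\sum_iH_{c(i)}(N_i)+T\Bigr),\qquad \mathrm{OPT}(T)=\frac{\eta T(T+1)}2.\tag{3}$$

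**The ladder.** Given $k\ge1$ and $R>0$, put $R_k=R$. For $m=k,\dots,2$, put $d_m=\beta_mR_m$ and $R_{m-1}=R_m-d_m$. Let $d_1=\infty$ and $q_m=R_m/(2\rho_m)$. We call $(d_k,\dots,d_1)$ the $(k,R)$-*ladder*. The definitions and Lemma 4.1 give
$$q_k\le d_k=q_{k-1}\le d_{k-1}=\dots\le d_2=q_1,\qquad H_{d_m}(R_m)=q_mR_m,$$
and, for $m\ge2$,
$$q_mR_m=d_m^2/2+q_{m-1}R_{m-1}.\tag{4}$$

**Lemma B.2.** Let $1\le m\le k$. Let $y_1,\dots,y_k\ge0$ satisfy $\sum_ly_l\le R$ and $y_l\ge d_l$ for $l>m$. Put
$$\Lambda(y)=\sum_{l>m}H_{d_l}(y_l)+\sum_{l\le m}H_{d_m}(y_l).$$
Then $\Lambda(y)+q_k\bigl(R-\sum_ly_l\bigr)\le q_kR=R^2/(2\rho_k)$.

*Proof.* For $l>m$ we have $d_l\le q_m$, so $H_{d_l}(y_l)\le d_l^2/2+q_m(y_l-d_l)$. For $l\le m$ we have $y_l\le R_m$, so convexity gives $H_{d_m}(y_l)\le q_my_l$. Since $q_k\le q_m$, the left side is at most $\sum_{l>m}d_l^2/2+q_mR_m$. By (4), this equals $q_kR$. $\square$

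Run the adversary with $\eta=1/T$ and the $(K,T)$-ladder, and let $m$ be the final number of uncapped arms. By (3) and Lemma B.2, $V\le T/(2\rho_K)+1$, while $\mathrm{OPT}(T)=(T+1)/2$. Letting $T\to\infty$ proves the lower bound. $\square$

## C Proof of Theorem 5.2

The case $\lambda=0$ follows from Theorem 5.1 and Lemma 4.1(a).

### C.1 Upper bound

Consider a time $u$ before the announcement. If $a(u)u<M(u)$, the highest arm is flat. Hence at most one arm of positive depth is still growing. In either branch of the rule, the played arm $i$, at depth $x\le u$, satisfies
$$f_i(x)\ge\frac xu\max\{a(u)u,\,M(u)\}.\tag{5}$$

**The case $0<\lambda<1$.** Let $(M,a,k)$ be the state at $t=\lambda T$. Let $j$ be the number of arms of positive depth, and let $R=sT$. Then $k\le K-j+1$.

Since $a(u)$ is nonincreasing, (5) gives $f_i(x)\ge ax$ for $x\le x_i$. The reward so far is therefore at least $at^2/(2j)$, and $M\ge at/j$.

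Take $G$ from Lemma B.1 at this state, and put $\alpha=2G(T)/T^2\le a$. By monotonicity of the curves,
$$\mathrm{OPT}\le MT+\alpha T^2/2.\tag{6}$$
Lemma B.1(i) gives $MT\le V/(sp_K)=O_\lambda(K^{1/3})\,V$. It remains to bound the second term, and we may assume $k\ge1$.

Lemma B.1(ii) and (1) give $W\ge\alpha R^2/(2\rho_k)$. We also have $W\ge\alpha tR/j$. If the policy commits at time $t$, this follows from $W\ge MR$. Otherwise it follows from the previous bound, because $R/(2\rho_k)>M/a\ge t/j$.

By Lemma 4.1(a), there is $K'=K+O(\log K)$ such that $\rho_{K-j+1}\le\frac34(K'-j)$ for all $1\le j\le K$. With $w=j/K'\in(0,1)$, we obtain
$$V\ge\frac{\alpha T^2}{2K'}\,\varphi(w),\qquad \varphi(w)=\frac{\lambda^2}w+\max\Bigl\{\frac{2\lambda s}w,\ \frac{4s^2}{3(1-w)}\Bigr\}.$$
Put $w_0=3\lambda/(2+\lambda)$.

- If $w\le w_0$, then $\varphi(w)\ge\lambda(2-\lambda)/w_0=(4-\lambda^2)/3$.
- If $w\ge w_0$, consider the convex function $\lambda^2/w+4s^2/(3(1-w))$. At $w_0$ it has value $(4-\lambda^2)/3$ and derivative $2(2+\lambda)^2/9>0$. So the same bound holds.

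Thus $\alpha T^2/2\le3K'V/(4-\lambda^2)$, and (6) gives the claimed upper bound.

**The endpoint $\lambda=1$.** Let $*$ be an optimal arm. Whether it is growing or flat, $f_*(u)\le\max\{a(u)u,M(u)\}$. Put $P(u)=\sum_ix_i(u)^2/2\ge u^2/(2K)$. By (5), $V\ge\int_0^T(f_*(u)/u)\,dP(u)$. The integrand is nonnegative and nonincreasing, so integration by parts gives $V\ge F_*(T)/K$.

### C.2 Lower bound

By monotonicity in $\lambda$, it suffices to treat $0<\lambda<1$. Assume that $K$ is large enough that $K-\sqrt{2K}\ge\lambda(K+1)$. Fix a policy and an integer $c\ge2$, and put $\eta=1/\lceil3Kc/s\rceil$.

**Step 1: a reference run.** Run the policy with no announcement on $K$ copies of the curve $\eta\min\{n,c\}$. After $t$ rounds, let $y_i=\min\{N_i,c\}$ and define
$$e=t-\sum_iy_i,\qquad L=\sum_i\bigl(cN_i-H_c(N_i)\bigr)=\sum_i\Bigl(cy_i-\frac{y_i^2}2\Bigr),\qquad J=\Bigl\lceil\frac{2L}{c^2}\Bigr\rceil.$$
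All three are nondecreasing in $t$. Also $J\le K$, and $J$ increases by at most one per round. Since $L\ge\frac c2\sum_iy_i$, we have
$$t-e\le Jc,\tag{7}$$
and at most $J$ arms have been pulled more than $c$ times.

**Step 2: choosing the horizon.** For $T=0,1,2,\dots$, evaluate these quantities at $t=\lfloor\lambda T\rfloor$, and put $k=K-J$ and $R=T-e-Jc$. Choose the first $T$ with $R\ge2\rho_kc$. The condition fails at $T=0$. Since $R\ge sT-Kc$ and $\rho_k\le K$, it is met by some $T\le1/\eta$.

We claim that $k\ge1$ at this $T$. Because $J$ rises in unit steps, it suffices to show that the condition holds whenever $J=K-1$. In that case the Cauchy–Schwarz inequality gives
$$2>K-\frac{2L}{c^2}=\sum_i\Bigl(1-\frac{y_i}c\Bigr)^2\ge\frac1K\Bigl(K-\frac{t-e}c\Bigr)^2.$$
Hence $T-e\ge(t-e)/\lambda\ge(K+1)c$, so $R\ge2c=2\rho_1c$. This proves the claim.

When $T$ increases by one, $R$ rises by at most one and $k$ falls by at most one. Minimality of $T$ and Lemma 4.1(a) therefore give
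$$2\rho_kc\le R\le(2\rho_k+3)c.\tag{8}$$

**Step 3: the instance.** Fix $T,t,e,L,J,k,R$ at these values. Use the capping adversary with $\nu(n)=\min\{1,\eta n\}$ and the list consisting of $J$ copies of $c$ followed by the $(k,R)$-ladder. This list is nondecreasing, because $c\le q_k$ by (8).

The first $t$ rounds coincide with the reference run, since at most $J$ arms exceed $c$ pulls in those rounds. The horizon is announced only afterwards. We now bound $\Sigma=\sum_iH_{c(i)}(N_i)$ at the end of the run.

*Case 1: fewer than $J$ arms are capped.* Then every $c(i)$ equals $c$. Since $cn-H_c(n)$ is nondecreasing in $n$,
$$\Sigma\le cT-L\le cT-(J-1)c^2/2.$$

*Case 2: at least $J$ arms are capped.* The first $J$ of them receive $Jc+e'$ pulls with $e'\ge e$, and they contribute $Jc^2/2+ce'$. The other arms receive $R-(e'-e)$ pulls. Lemma B.2 and $c\le q_k$ give $\Sigma\le Jc^2/2+ce+q_kR$. By (8), $q_kR\le cR+3cq_k\le cR+8c^2$.

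In both cases,
$$\Sigma\le cT-Jc^2/2+8c^2.\tag{9}$$

**Step 4: optimization.** Put $z=T/(Kc)$. We have $R\ge\frac32(K-J)c$ by (8), $R\le T-Jc$ by definition, and $R\le T-t\le sT+1$ by (7). Hence
$$z\ge1,\qquad \frac JK\ge3-2z,\qquad \frac JK\ge1-\frac{2sz}3-\frac1K.$$
Substituting into (9) and using (3),
$$\frac{KV}{\mathrm{OPT}(T)}\le\min\Bigl\{\frac{4z-3}{z^2},\ \frac{(2+2s/3)z-1}{z^2}\Bigr\}+\frac{18}K+\frac2c.$$
The first function increases on $[1,3/2]$, and the second decreases on $[1,\infty)$. They meet at $z=3/(2+\lambda)\in[1,3/2]$, with value $(4-\lambda^2)/3$. The minimum never exceeds this value.

Let $c\to\infty$, so that $T\to\infty$. The policy's ratio is at least
$$\frac{K}{(4-\lambda^2)/3+18/K}\ \ge\ \frac{3K}{4-\lambda^2}-18.\qquad\square$$

## D Proof of Proposition 5.3

Noiseless CURE-UCB pulls each arm once. In each later round $t$ it maximizes $\mu_i(N_i)+\frac{T-t+2}2\gamma_i(N_i-1)$, with $\mu_i(0)=0$.

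Let $T=(K+1)(c+2)$ for a large integer $c$. Take $K-1$ decoys with curve $\min\{n,c\}/T$ and one arm with curve $\min\{1,n/(T+1)\}$.

Suppose that the last arm has one pull, no decoy has more than $c+1$ pulls, and some decoy has at most $c$. Then $t\le(K-1)(c+1)+1$, so $T-t+2>2c$. That decoy's index exceeds both the last arm's index and $c/T$, which is the index of a decoy with $c+1$ pulls. By induction, the algorithm begins by bringing every decoy to $c+1$ pulls.

At that point $2c+K+2$ rounds remain. However they are allocated, their average reward is at most $(c+O(K))/T$. As $c\to\infty$,
$$V\le(1+o(1))\frac{(K-1)c^2/2+2c^2}T,\qquad \mathrm{OPT}(T)\ge(1-o(1))\frac{(K+1)^2c^2}{2T}.$$
The quotient of these bounds tends to $(K+1)^2/(K+3)$. $\square$

## E Proof of Theorem 5.4

### E.1 Upper bound

By monotonicity, we may assume $0<\lambda<1$. Fix $r\in(0,1)$, and let $S=(1-K^{-1/2})T$, which exceeds $\lambda T$ for large $K$. The policy has four phases.

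1. Until time $t=\lambda T$, play the steepest arm. Let $a$ be the largest slope at time $t$, let $z_i$ be the depths at that time, and set $\theta=ra$.
2. Visit the arms in decreasing order of $z_i$. At the start of a visit, let $k$ be the number of unvisited arms, including the current one. Let $\bar z$ be their mean depth, and let $Q$ be the time left until $S$. Play the current arm until one of the following holds:
   - Its depth is at least $\bar z+\beta_kQ$. Then commit to it until $S$. This test takes priority.
   - Its slope is below $\theta$. Then move to the next arm.
3. If all arms are visited without a commitment, play the steepest arm until $S$.
4. From $S$ to $T$, play the arm that is highest at time $S$.

The current arm in phase 2 starts at depth at least $\bar z$, so its visit lasts at most $\beta_kQ\le Q$. The phases thus fit within the horizon.

Let $M$ be the highest level at time $S$. Phase 4 gives $MT\le\sqrt K\,V$. If $a'$ is the largest slope at any time up to $S$, monotonicity and concavity give
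$$\mathrm{OPT}\le MT+a'T^2/2\le\sqrt K\,V+a'T^2/2.\tag{10}$$
All play in phase 1 has slope at least $a$, so $f_i(x)\ge ax$ for $x\le z_i$. Likewise, $f_i(x)\ge\theta x$ at every depth reached during a visit.

**Case 1: the policy commits.** At the start of each visit, define
$$\Psi=D+\frac{k\bar z^2}2+\bar zQ+\frac{Q^2}{2\rho_k}=D+\frac{(k\bar z+Q)^2}{2k}+\kappa_kQ^2,$$
where $D=\sum_{i\text{ visited}}x_i^2/2$ and $\kappa_k=\frac1{2\rho_k}-\frac1{2k}\ge0$.

We first show that $\Psi$ does not decrease from one visit to the next. Suppose that a visit lasts time $d$ and ends without commitment at depth $\bar z+e$. Then $0\le d\le e<\beta_kQ$. The new value of $k\bar z+Q$ is $(k-1)\bar z+Q-e$, and the new remaining time is $Q-d\ge Q-e$. Hence the new potential is at least
$$D+\frac{(\bar z+e)^2}2+\frac{((k-1)\bar z+Q-e)^2}{2(k-1)}+\kappa_{k-1}(Q-e)^2=D+\frac{k\bar z^2}2+\bar zQ+\frac{e^2}2+\frac{(Q-e)^2}{2\rho_{k-1}}.$$
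By Lemma 4.1(c), this is at least $\Psi$.

Now suppose that the policy commits at depth $x\ge\bar z+\beta_kQ$, after playing for time $d\le\beta_kQ$ in the current visit. Its reward up to time $S$ is at least
$$(a-\theta)\sum_i\frac{z_i^2}2+\theta\Bigl(D+\sum_{i\text{ unvisited}}\frac{z_i^2}2+xQ-\frac{d^2}2\Bigr).$$
By convexity and Lemma 4.1(b), the second bracket is at least the current $\Psi$. It is therefore at least the initial value $S^2/(2K)+\kappa_K(S-t)^2$. Since $2K\kappa_K\to1/3$ and $\sum_iz_i^2\ge t^2/K$,
$$V\ge(A-o(1))\frac{aT^2}{2K},\qquad A=r\Bigl(1+\frac{s^2}3\Bigr)+(1-r)\lambda^2.$$

**Case 2: the policy does not commit.** Let $a'<ra$ be the largest slope at time $S$. All play between $t$ and $S$ has slope at least $a'$. If arm $i$ receives time $y_i$ in this period, then
$$V\ge\sum_i\Bigl(\frac{az_i^2}2+az_iy_i+\frac{a'y_i^2}2\Bigr)\ge\frac12\sum_i\bigl(\sqrt a\,z_i+\sqrt{a'}\,y_i\bigr)^2\ge(B-o(1))\frac{a'T^2}{2K},$$
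where $B=(\lambda/\sqrt r+s)^2$.

By (10), the ratio is at most $(1+o(1))K/\min\{A,B\}$. We always have $B>1$, and $A>1$ when $r$ is close to $1$. For $\lambda=1/3$ and $r=9/10$, we get $A=47/45$ and $B>1.0363>1/0.965$. This proves part 1.

### E.2 Lower bound

Let $T$ be a multiple of $6K$. Put $x_0=T/(6K)$, $R=5T/6$ and $\eta=1/(2T)$. Use the capping adversary with the base curve
$$\nu(n)=\eta\Bigl(\tfrac76\min\{n,x_0\}+(n-x_0)_+\Bigr)$$
and the list obtained by adding $x_0$ to each entry of the $(K,R)$-ladder. All curves are truncated at $1$, which does not affect the first $T$ pulls.

Let $m$ be the final number of uncapped arms, and let $y_i=(N_i-x_0)_+$. Rounding as in (3) gives
$$V/\eta\le\tfrac76\sum_iH_{x_0}(N_i)+\Lambda(y)+3T.$$

**Case 1: every arm has more than $x_0$ pulls.** Then $\sum_iy_i=R$. By Lemma B.2 and $\rho_K\ge3K/4$,
$$\frac V\eta\le\frac76\Bigl(x_0T-\frac{Kx_0^2}2\Bigr)+\frac{2R^2}{3K}+3T=\frac{277}{432}\cdot\frac{T^2}K+3T.$$
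An uncapped arm gives $\mathrm{OPT}(T)\ge\eta T^2/2$. The limiting ratio is at least $216K/277>7K/9$.

**Case 2: exactly $u\ge1$ arms have at most $x_0$ pulls.** These arms are uncapped, so $u\le m$. Give one of them the curve $\frac76\eta n$, which agrees with all its observed rewards. Then $\mathrm{OPT}(T)\ge\frac7{12}\eta T^2$.

Now $\sum_iy_i\le R+ux_0$. Remove a total of at most $ux_0$ from the $y_i$ to bring their sum to at most $R$, keeping $y_l\ge d_l$ on capped arms. This is possible because the finite ladder entries sum to less than $R$.

If $m\ge2$, each removed unit lowers $\Lambda$ by at most $d_m$. Moreover $md_m\le2R/3$, because $2\rho_{m-1}+1\ge3m/2$. If $m=1$, the uncapped arm has $y_i=0$, so each removed unit lowers $\Lambda$ by at most $d_2\le R/3$. In both cases Lemma B.2 gives
$$\Lambda(y)\le\frac{2R^2}{3K}+\frac{2Rx_0}3=\frac59\cdot\frac{T^2}K.$$
Also $\frac76\sum_iH_{x_0}(N_i)\le\frac76x_0T=\frac7{36}T^2/K$. Thus $V/\eta\le\frac34T^2/K+3T$, and the limiting ratio is at least $7K/9$. $\square$

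## F Proof of Proposition 5.5

Every instance in Appendix B.2 has $\mathrm{OPT}(T)=(T+1)/2$. The lower bound $\rho_K$ therefore holds when this value is known.

For the upper bound, we add a commitment rule to a variant of the threshold test of Blum and Ravichandran (2025). We prove the following by induction on $k$:

> Given time $R$, $k$ unplayed arms, and a number $G>0$ such that one of these arms has $F_i(R)\ge G$, a policy can earn $G/\rho_k$.

Play any of the arms. At depth $x$ with slope $g$, extend its observed curve linearly. The extension is concave and has integral
$$U(x)=F(x)+f(x)(R-x)+g(R-x)^2/2\ \ge\ \max\{F(R),\,gR^2/2\}.$$
Stop when $U(x)<G$ or $x=\beta_kR$.

If $U(x)\ge G$ on stopping, stay with this arm. By Lemma 4.1(b), the total reward is at least
$$U(x)-g(R-x)^2/2\ge\bigl(1-(1-\beta_k)^2\bigr)U(x)\ge G/\rho_k.$$

Otherwise $x=bR$ with $b\le\beta_k$, and this arm is not the promised one, so $k\ge2$. We have $F(x)\ge b^2G$. This is trivial for $x=0$. For $x>0$ it follows by applying (1) to the extension with the left slope at $x$, whose integral is at least $G$.

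Recurse on the other arms with time $(1-b)R$ and target $(1-b)^2G$, which is valid by (1). Lemma 4.1(c) completes the induction.

Finally, apply the simulation in Appendix G with $R=T-2K$ and $G=\bigl(\frac{T-2K}{T+1}\bigr)^2\mathrm{OPT}(T)$. This target is valid by (11). $\square$

## G Proof of Lemmas

**Proof of Lemma 3.2.** Simulate the continuous policy, keeping $\lfloor x_i\rfloor+2$ real pulls of each arm $i$. These pulls reveal $f_i$ on $[0,\lfloor x_i\rfloor+1]$, which suffices to continue the simulation. By monotonicity, they pay at least $F_i(x_i)$.

The number of real pulls exceeds the simulated time by at most $2K$. When $T$ is announced, pass on the horizon $T-2K$, and use any spare rounds arbitrarily. The simulated announcement occurs at time $\lambda T+O(K)$, and at time $0$ if $\lambda=0$. If $\lambda=1$, the simulation reaches time $T-2K$ with no announcement.

By monotonicity and (1),
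$$\mathrm{OPT}(T)\le\max_iF_i(T+1)\le\Bigl(\frac{T+1}{T-2K}\Bigr)^2\max_iF_i(T-2K).\tag{11}$$
Letting $T\to\infty$ proves the lemma. $\square$

**Proof of Lemma 4.1.** Write $\rho=\rho_{k-1}$. Division gives $\rho_k=\rho+\frac34+\frac1{16\rho+4}$. Part (a) follows, using $\rho_l\ge3l/4$ to sum the last terms.

Since $1-\beta_k=2\rho/(2\rho+1)$, we have $1-(1-\beta_k)^2=(4\rho+1)/(2\rho+1)^2$. This is (b).

The function in (c) decreases on $[0,1/(\rho+1)]$, an interval that contains $\beta_k$. Its value at $\beta_k$ is $(1+4\rho)/(2\rho+1)^2=1/\rho_k$. $\square$
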